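# Mind change bounds for iterative learning with variable initial hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner computes each hypothesis from the preceding one and a single example. Lange and Grieser proved that every indexable class is iteratively learnable from fat informants, whichever hypothesis the learner starts from. We ask how far this result can be strengthened by bounding the number of mind changes. Call a sequence $(b_j)$ attainable if, for every indexing of every indexable class, some such learner needs at most $b_j$ mind changes on the $j$-th concept.

A recursive non-decreasing sequence is attainable if $\sum_j 1/(1+\lambda+\dots+\lambda^{b_j})<2-\lambda$ for some $\lambda\in[1,2)$. Our main result is a converse: if $(b_j)$ is attainable, then $(b_j+2)$ satisfies this condition. The classical bound $(1+o(1))\log_2 j$, which holds for a fixed initial hypothesis, is not attainable. If $b_0=1$, the infimum of the attainable coefficients of $\log_2 j$ is $1/\log_2\phi\approx1.44$, where $\phi$ is the golden ratio. For fat texts and inclusion-free classes, the attainable sequences are exactly those that have a recursive pinwheel schedule.

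## 1 Introduction

In Gold's [6] model of inductive inference, a learner reads examples of a concept and revises its hypothesis until it settles on a correct one. An iterative learner (cf. Wiehagen [16]) retains nothing but its current hypothesis. Its mind changes are therefore exactly the updates of its memory.

Motivated by case-based reasoning, Lange and Grieser [11] studied iterative learners that have to succeed from every initial hypothesis. They also considered fat information sequences, in which every example recurs infinitely often. On fat texts, the classes learnable from every initial hypothesis are the inclusion-free ones. On fat informants, all indexable classes are learnable, and so the additional requirement costs no learning power.

We show that it does cost mind changes. Fix an indexing $(c_j)_{j\in\mathbb N}$ of the target class and allow $b_j$ mind changes on $c_j$, regardless of the initial hypothesis. Which sequences $b=(b_j)_{j\in\mathbb N}$ can be guaranteed for all indexings? The answer involves the series
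$$G_b(\lambda)=\sum_{j\in\mathbb N}\frac1{1+\lambda+\dots+\lambda^{b_j}}.$$
In the following summary, $b$ is recursive and non-decreasing.

For fat texts and inclusion-free classes, a short argument reduces the question to pinwheel scheduling. The condition $G_b(1)\le1$ is necessary, and $G_b(1)\le1/2$ is sufficient (cf. Theorem 1 and Corollary 2).

For fat informants, the relevant condition is
$$G_b(\lambda)<2-\lambda\quad\text{for some }\lambda\in[1,2).\tag{$*$}$$
It is sufficient (cf. Theorem 3), and it is necessary up to two mind changes per concept (cf. Theorem 7). The lower bound already applies to the class of finite sets, suitably indexed, and it applies to non-computable learners.

With a fixed initial hypothesis, $(1+o(1))\log j$ mind changes suffice. With variable initial hypotheses, this is impossible. Any finite bound for the single concept $c_0$ forces the leading coefficient above $1$, and we compute the exact threshold (cf. Theorem 10).

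The closest earlier work concerns prediction and combinatorial games. The bound for a fixed initial hypothesis goes back to Barzdin and Freivalds [2]; see also Littlestone and Warmuth [12]. Prediction on every time interval, with finitely many experts, is handled by the Fixed Share algorithm of Herbster and Warmuth [8]. Adamskiy *et al.* [1] determined its worst-case adaptive regret and proved optimality results for it.

For finitely many concepts with equal bounds, and with prediction errors counted instead of mind changes, our problem is Doerr's [4] European variant of Spencer's [14] tenure game. Gebauer, Szabó, and Tardos [5] solved that game asymptotically and related it to searching with a bounded number of consecutive lies. Our lower bound goes beyond this case in two respects. It covers arbitrary unequal bounds, whose interaction is what raises the leading coefficient. It also covers a move that the tenure game lacks: on a fat informant, a learner can wait for the label of an element of its own choice.

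The upper bound adapts known ideas. An exponential potential with base below $2$ is the standard strategy in the game with consecutive lies (Problem 3 of the 2012 International Mathematical Olympiad), and it is closely related to Fixed Share. With $z=1/\lambda$, the slightly stronger condition $\sum_j\lambda^{-b_j}<2-\lambda$ reads $1-2z+\sum_jz^{b_j+1}<0$. This is the inequality of Golod and Shafarevich [7] for two generators, which also appears in Miller's [13] criterion for avoiding forbidden words. The main contribution of this paper is the converse, which we prove by an eigenvector argument.

## 2 Preliminaries

The learning domain is $\mathbb N=\{0,1,\dots\}$, and concepts are subsets of $\mathbb N$. We write $\log$ for the binary logarithm and $\diamond$ for concatenation.

An *indexing* is a sequence $(c_j)_{j\in\mathbb N}$ of concepts such that "$x\in c_j$" is decidable uniformly in $j$ and $x$. Its range is an *indexable class*. A class is *inclusion-free* if none of its members properly contains another. The class of all finite concepts is denoted by $\mathcal C_{fin}$. A *hypothesis space* is an indexing $\mathcal H=(h_k)_{k\in\mathbb N}$, which may contain concepts outside the target class.

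### 2.1 Iterative learning from fat information sequences

A *fat text* for a non-empty concept $c$ is a sequence of elements of $c$ in which each element of $c$ occurs infinitely often. Whenever texts are considered, all target concepts are non-empty.

An *example* is a pair $(x,s)\in\mathbb N\times\{+,-\}$. It is *consistent* with $c$ if $s=+$ and $x\in c$, or if $s=-$ and $x\notin c$. A *fat informant* for $c$ is a sequence of examples consistent with $c$ in which each such example occurs infinitely often.

An *iterative inductive inference machine* (IIM) is a total computable map $M$ that takes a hypothesis number and a data item to a hypothesis number. Started with $k_0$ on the sequence $(e_n)_{n\in\mathbb N}$, it produces $k_{n+1}=M(k_n,e_n)$.

**Definition 1 (Lange and Grieser [11]).** *An iterative IIM $M$ $It^vFTxt_{\mathcal H}$–identifies [$It^vFInf_{\mathcal H}$–identifies] a class $\mathcal C$ iff, for every $c\in\mathcal C$, every fat text [fat informant] for $c$, and every $k_0\in\mathbb N$, the sequence $(k_n)_{n\in\mathbb N}$ converges to some $k$ with $h_k=c$.*

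The index $\mathcal H$ is omitted when any hypothesis space is permitted. In learning with a *fixed initial hypothesis*, success is required only for $k_0=0$.

### 2.2 Mind change bounds

A *mind change* is a step $n$ with $k_{n+1}\ne k_n$. Thus, we count changes of the hypothesis number. A *bound* is any sequence $b=(b_j)_{j\in\mathbb N}$ of natural numbers. For $C\in\mathbb N$, we write $b+C$ for $(b_j+C)_{j\in\mathbb N}$.

**Definition 2.** *A learner meets $b$ on an indexing $(c_j)_{j\in\mathbb N}$ iff, for every $j$, it makes at most $b_j$ mind changes on every fat informant (respectively, fat text) for $c_j$, from every initial hypothesis.*

*A bound $b$ is Inf-attainable iff, for every indexing, some iterative IIM $It^vFInf$–identifies its range and meets $b$ on it.*

*Txt-attainability is defined in the same way, using $It^vFTxt$ and indexings of inclusion-free classes.*

Throughout, we put $\ell_j=b_j+1$ and $[m]_\lambda=1+\lambda+\dots+\lambda^{m-1}$, with $[0]_\lambda=0$. Hence $G_b(\lambda)=\sum_j1/[\ell_j]_\lambda$, which is non-increasing in $\lambda$. For $\lambda\ge1$, $\ell\ge1$, and $0\le m\le\ell$, we have
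$$[m+1]_\lambda=\lambda[m]_\lambda+1\qquad\text{and}\qquad\frac{[m]_\lambda}{[\ell]_\lambda}\le\lambda^{m-\ell}.\tag{1}$$

We also use three standard facts about non-negative square matrices (cf. Horn and Johnson [10]). The spectral radius lies between the least and the greatest row sum. It depends continuously on the entries. It is an eigenvalue with a non-zero, non-negative left eigenvector.

## 3 Mind changes in learning from positive data

We begin with the known qualitative result.

**Proposition 1 (Lange and Grieser [11, Theorem 5]).** *An indexable class is $It^vFTxt$–identifiable iff it is inclusion-free.*

The underlying learner runs through a list in which every concept occurs infinitely often. If the initial hypothesis is fixed, the list $c_0,c_1,\dots$ will do, and $j$ mind changes suffice for $c_j$. The next theorem shows that, in the worst case, choosing a good list is the only possible improvement.

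Following the pinwheel problem of Holte *et al.* [9], call $f:\mathbb N\to\mathbb N$ a *schedule for $b$* if, for every $j$, any $b_j+1$ consecutive values of $f$ include $j$.

**Theorem 1.** *A bound is Txt-attainable iff it has a recursive schedule.*

*Proof.* Let $f$ be a recursive schedule for $b$, and let $(c_j)_{j\in\mathbb N}$ index an inclusion-free class. Put $h_k=c_{f(k)}$. Let $M(k,x)=k$ if $x\in h_k$, and $M(k,x)=k+1$ otherwise.

Suppose that $M$ starts with $k$ on a fat text for $c_j$. It never passes the least $k'\ge k$ with $f(k')=j$, and $k'\le k+b_j$. Since the text is fat, the final hypothesis contains $c_j$. Since the class is inclusion-free, it equals $c_j$.

Conversely, let $M$ identify the concepts $c_j=\mathbb N\setminus\{j\}$ and meet $b$. For every $k$, there is an $x$ with $M(k,x)\ne k$, since otherwise $h_k$ would equal both $c_0$ and $c_1$. Starting with $k_0=0$, let $f(n)$ be the least $x$ with $M(k_n,x)\ne k_n$, and put $k_{n+1}=M(k_n,f(n))$.

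The function $f$ is recursive. If $f(n),\dots,f(n+b_j)$ omitted $j$, this sequence would begin a fat text for $c_j$ on which $M$, started with $k_n$, makes $b_j+1$ mind changes. Hence $f$ is a schedule. ∎

The density and rounding arguments of [9] now apply.

**Corollary 2.** *Every Txt-attainable bound satisfies $G_b(1)\le1$. A recursive non-decreasing bound with $G_b(1)\le1/2$ is Txt-attainable.*

*Proof.* In a schedule, the value $j$ has lower density at least $1/\ell_j$. This gives the first assertion.

For the second, let $p_j$ be the greatest power of two not exceeding $\ell_j$. Then $\sum_j1/p_j\le1$. For $j=0,1,\dots$, take the least number at which $f$ is still undefined, and assign the value $j$ to its residue class modulo $p_j$. The numbers used before step $j$ form a union of residue classes modulo $p_j$ of density less than $1$. So each step is possible and causes no conflict. The resulting $f$ is a recursive schedule. ∎

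## 4 Mind changes in learning from positive and negative data

Again, we first record what is known.

**Proposition 2.**

(a) *Every indexable class is $It^vFInf$–identifiable (cf. [11, Theorem 11]).*

(b) *With a fixed initial hypothesis, the range of every indexing $(c_j)_{j\in\mathbb N}$ is iteratively learnable from fat informants with $\log j+O(\log\log j)$ mind changes on $c_j$ (cf. [2, 12]).*

Assertion (b) is the weighted majority method, applied to misclassified examples only. Give $c_j$ the weight $1/((j+2)\log^2(j+2))$, and let $K$ be an integer exceeding the total weight. The learner stores the examples it has misclassified. It predicts so that, once $t$ examples are stored, the concepts consistent with them have total weight less than $K2^{-t}$.

If the initial hypothesis is arbitrary, some stored examples may be inconsistent with the target. The learner therefore has to take every suffix of its record into account.

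**Theorem 3.** *Every recursive non-decreasing bound that satisfies $(*)$ is Inf-attainable.*

*Proof.* Since $G_b$ is non-increasing and $(*)$ is strict, there are rationals $1<\mu<\lambda<2$ with $G_b(\lambda)\le G_b(\mu)<2-\lambda$. In particular, $\ell_j\to\infty$. From $[\ell]_\mu/[\ell]_\lambda\le\ell(\mu/\lambda)^{\ell-1}$ and $G_b(\mu)<1$, we obtain
$$\sum_{j\ge N}\frac1{[\ell_j]_\lambda}\le\sup_{\ell\ge\ell_N}\ell(\mu/\lambda)^{\ell-1}.$$
Thus, the series $G_b(\lambda)$ converges effectively.

Let $(c_j)_{j\in\mathbb N}$ be an indexing. For a finite sequence $\sigma$ of examples, let $a_j(\sigma)$ be the length of the longest suffix of $\sigma$ that is consistent with $c_j$. Put
$$U(\sigma)=\sum_j\frac{[a_j(\sigma)]_\lambda}{[\ell_j]_\lambda}.$$
Since $a_j(\sigma)\le|\sigma|$, the real number $U(\sigma)$ is computable uniformly in $\sigma$.

Each concept is consistent with exactly one label of $x$. Hence, if $U(\sigma)<1$, then (1) gives
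$$U(\sigma\diamond(x,+))+U(\sigma\diamond(x,-))=\lambda U(\sigma)+G_b(\lambda)<2.$$
By approximating both summands in parallel, we can compute a label $s(\sigma,x)$ with $U(\sigma\diamond(x,s(\sigma,x)))<1$.

Let $Q$ be the least set that contains the empty sequence and, with every $\sigma$, all sequences $\sigma\diamond(x,s(\sigma,x))$. Then $Q$ is infinite and decidable, and $U<1$ on $Q$. Identify $Q$ effectively with $\mathbb N$, and define the hypothesis space by $h_\sigma=\{x\mid s(\sigma,x)=-\}$.

**IIM $M$:** "On input $\sigma\in Q$ and $(x,s)$, output $\sigma\diamond(x,s)$ if $s=s(\sigma,x)$. Otherwise, output $\sigma$."

Thus, $M$ changes its mind exactly when the example is inconsistent with $h_\sigma$. Start $M$ anywhere in $Q$ on a fat informant for $c_j$. After $t$ mind changes, its hypothesis $\sigma$ satisfies $a_j(\sigma)\ge t$. Since $U(\sigma)<1$, we also have $a_j(\sigma)<\ell_j$. So $t\le b_j$.

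Every example consistent with $c_j$ occurs after the last mind change. Therefore, the final hypothesis equals $c_j$. ∎

Next, we turn to lower bounds. None of them uses the computability of the learner or of its hypothesis space.

Let $J\subseteq\mathbb N$ be finite and non-empty. A *position* is a vector $a\in\mathbb N^J$. For $S\subseteq J$, define the position $a^S$ by
$$(a^S)_j=\begin{cases}a_j+1,&\text{if }j\in S,\\0,&\text{otherwise.}\end{cases}$$

**Definition 3.** *A non-empty set $P$ of positions is safe for $(b_j)_{j\in J}$ iff it is closed under decreasing coordinates, all its members satisfy $a_j\le b_j$ for $j\in J$, and every $a\in P$ satisfies at least one of the following conditions.*

(i) *For some $S\subseteq J$, both $a^S$ and $a^{J\setminus S}$ belong to $P$.*

(ii) *For every $S\subseteq J$, at least one of $a^S$ and $a^{J\setminus S}$ belongs to $P$.*

Condition (i) corresponds to a learner that waits for an element of its choice and records either label. Condition (ii) corresponds to a learner that waits for a counterexample.

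**Lemma 4.** *Let $D\subseteq\mathbb N$ be finite, and let $c_j\subseteq D$ for $j\in J$. Assume that, for every $S\subseteq J$, there is an $x\in D$ such that $\{j\in J\mid x\in c_j\}$ equals $S$ or $J\setminus S$. If a learner $It^vFInf$–identifies $\mathcal C_{fin}$ and always makes at most $b_j$ mind changes on $c_j$ for $j\in J$, then there is a safe set for $(b_j)_{j\in J}$.*

*Proof.* Let $M$ be such a learner. Call a finite sequence $\sigma$ of examples *active* if $M$, started with $0$, changes its mind on every item of $\sigma$. The sequence need not be consistent with any concept.

Define $a(\sigma)=(a_j(\sigma))_{j\in J}$ as in the preceding proof. A suffix consistent with $c_j$ extends to a fat informant for $c_j$, and the hypothesis held just before this suffix is an admissible initial hypothesis. Hence $a_j(\sigma)\le b_j$ whenever $\sigma$ is active.

Let $P$ be the downward closure of $\{a(\sigma)\mid\sigma\text{ is active}\}$. Conditions (i) and (ii) are inherited by smaller positions. So it suffices to verify one of them for $a=a(\sigma)$ with $\sigma$ active.

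Let $k$ be the hypothesis reached after $\sigma$. Call an example $e$ a *trigger* if $M(k,e)\ne k$. If $e$ is a trigger and $S=\{j\in J\mid e\text{ is consistent with }c_j\}$, then $a^S=a(\sigma\diamond e)\in P$.

*Case 1.* For some $x$, both $(x,+)$ and $(x,-)$ are triggers.

Then (i) holds.

*Case 2.* For some $x\notin D$, the example $(x,-)$ is a trigger.

Then $a^J\in P$. Since $a^\emptyset$ is the zero vector, (i) holds.

*Case 3.* Neither of the preceding cases applies.

Let $c=\{x\in D\mid(x,-)\text{ is a trigger}\}$. No trigger is consistent with $c$. Suppose that some $x\in D$ is a trigger with neither label. Then $x\notin c$, and no trigger is consistent with $c\cup\{x\}$ either. Started with $k$, the learner would keep $k$ on informants for both concepts, which is impossible.

Thus, every $x\in D$ is a trigger with some label. By the assumption on the $c_j$, condition (ii) holds. ∎

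The next lemma is Spencer's [14] splitting argument, which also works in the presence of (i).

**Lemma 5.** *If $P$ is safe for $(b_j)_{j\in J}$ and $a\in P$, then $\sum_{j\in J}2^{a_j-\ell_j}<1$.*

*Proof.* Call $\sum_{j\in T}2^{a_j-\ell_j}$ the weight of $T\subseteq J$ at $a$. Suppose that the lemma fails. Among all pairs $(a,T)$ with $a\in P$ and weight at least $1$, choose one that minimizes $\max_{j\in T}(\ell_j-a_j)$.

We claim that there is an $S$ such that $a^S\in P$ and $T\cap S$ has weight at least $1/2$ at $a$. Under (i), take the heavier side. Under (ii), note that all summands are powers of two and at most $1/2$. If they are added in non-increasing order, some partial sum equals $1/2$. So $T$ splits into two parts of weight at least $1/2$, and (ii) provides $S$.

At $a^S$, the set $T\cap S$ has weight at least $1$, and the maximum has decreased. This is a contradiction. ∎

We now come to the central step. From a safe set, we build a branching process and bound the potential that it loses in each step. The base $\lambda$ of the potential is chosen to equal the growth rate of the process. The average loss then turns out to be exactly the sum that we want to estimate.

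**Lemma 6.** *If there is a safe set for $(b_j)_{j\in J}$, then some $\lambda\in[1,2)$ satisfies*
$$\sum_{j\in J}\frac1{[\ell_j]_\lambda}\le\lambda^2(2-\lambda).$$

*Proof.* Let $P$ be safe, and note that $P$ is finite. We assign two successors $a',a''\in P$ to every $a\in P$.

If $a$ satisfies (i), call it *free*. Choose a witness $S$, and put $a'=a^S$ and $a''=a^{J\setminus S}$.

Otherwise, call $a$ *tight*. Then $a$ satisfies (ii). Moreover, $a^J\notin P$, since $a^\emptyset\in P$. Order $J$ so that the numbers $r_j=b_j-a_j$ are non-decreasing. Let $S$ be the longest initial segment with $a^S\in P$, and let $p$ be the next index. Put $T=J\setminus(S\cup\{p\})$. Since $a^{S\cup\{p\}}\notin P$, condition (ii) gives $a^T\in P$. Put
$$a'=a^S,\qquad a''=a^T,\qquad r(a)=r_p.$$

For $\theta\in[1,2)$, let
$$\rho(\theta)=\max\Bigl\{0,\ \frac1{2-\theta}-2\Bigr\}.$$
For tight $a$, define
$$q_a(\theta)=\min\bigl\{1,\max\{0,\rho(\theta)+1-r(a)\}\bigr\}\qquad\text{and}\qquad q_a(2)=1.$$
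For free $a$, let $q_a$ be identically $0$. All functions $q_a$ are continuous on $[1,2]$. One may think of $q_a$ as the probability of discarding the successor $a'$.

Let $B(\theta)$ be the non-negative matrix that acts on functions $f:P\to\mathbb R$ by
$$(B(\theta)f)(a)=(1-q_a(\theta))f(a')+f(a'').$$
Its row sums lie in $[1,2]$. Hence its spectral radius is a continuous map from $[1,2]$ to itself, and this map has a fixed point $\lambda$.

From now on, write $B=B(\lambda)$ and $q_a=q_a(\lambda)$. Normalize a non-negative left eigenvector for the eigenvalue $\lambda$ to a probability distribution on $P$, and let $\mathbf E$ denote the corresponding expectation. Then
$$\mathbf E[Bf]=\lambda\,\mathbf E[f]\qquad\text{for every }f.\tag{2}$$

Define
$$G=\sum_{j\in J}\frac1{[\ell_j]_\lambda},\qquad U(a)=\sum_{j\in J}\frac{[a_j]_\lambda}{[\ell_j]_\lambda},\qquad\Delta(a)=U(a^J)-(BU)(a).$$
Here, $U$ is defined for all positions and $\Delta$ for $a\in P$.

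**Claim 1.** *$\mathbf E[q_a]=2-\lambda$ and $\mathbf E[\Delta]=G$.*

The first equality is (2) for $f=1$. By (1), $U(a^J)=\lambda U(a)+G$. So the second equality follows from (2) for $f=U$.

**Claim 2.** *If $a$ is free, then $\Delta(a)=0$. If $a$ is tight, then*
$$\Delta(a)\le q_a(2/\lambda)^{r(a)}+(1-q_a)\lambda^{-r(a)}.$$

The quantity $U(a^S)$ is additive in $S$. This settles the free case. In the tight case, it gives
$$\Delta(a)=q_aU(a^{S\cup\{p\}})+(1-q_a)U(a^{\{p\}}).$$
Put $r=r(a)$. By (1), $U(a^{\{j\}})\le\lambda^{-r_j}$ for every $j$. In particular, $U(a^{\{p\}})\le\lambda^{-r}$.

Lemma 5, applied to $a^S$, yields $\sum_{j\in S}2^{-r_j}<1$. Since $r_j\le r$ for $j\in S$, this sum is an integer multiple of $2^{-r}$. Adding the term for $p$ therefore gives at most $1$. Consequently,
$$U(a^{S\cup\{p\}})\le\sum_{j\in S\cup\{p\}}\lambda^{-r_j}\le(2/\lambda)^r\sum_{j\in S\cup\{p\}}2^{-r_j}\le(2/\lambda)^r.$$
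This proves Claim 2.

**Claim 3.** *We have $\lambda<2$ and, with $\rho=\rho(\lambda)$,*
$$\frac G{2-\lambda}\le\Bigl(\frac2\lambda\Bigr)^{\lceil\rho\rceil}+\frac{\lambda-1}{(2-\lambda)\lambda^{\lfloor\rho\rfloor+1}}.\tag{3}$$

If $\lambda=2$, then $\mathbf E[q_a]=0$, and so all tight positions have probability $0$. Claims 1 and 2 would then give $G=0$, which is false. Hence $\lambda<2$.

Let $a$ be tight. If $q_a>0$, then $r(a)\le\lceil\rho\rceil$. If $q_a<1$, then $r(a)\ge\lfloor\rho\rfloor+1$. By Claim 2, every $a\in P$ therefore satisfies
$$\Delta(a)\le q_a(2/\lambda)^{\lceil\rho\rceil}+(1-q_a)\lambda^{-\lfloor\rho\rfloor-1}.$$
Taking expectations and using Claim 1 proves Claim 3.

It remains to show that the right-hand side $R$ of (3) is at most $\lambda^2$.

*Case 1.* $1\le\lambda\le3/2$.

Here, $\rho=0$ and $\lambda(2-\lambda)\ge3/4$. Thus $R\le1+\frac43(\lambda-1)\le\lambda^2$.

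*Case 2.* $3/2<\lambda<5/3$.

Here, $0<\rho<1$, and so $R=(3-\lambda)/(\lambda(2-\lambda))$. The function $\lambda^3(2-\lambda)$ decreases on this interval. Hence $\lambda^3(2-\lambda)>125/81>3/2>3-\lambda$, which gives $R<\lambda^2$.

*Case 3.* $5/3\le\lambda<2$.

Put $\delta=2-\lambda$ and $m=\lfloor\rho\rfloor+1=\lfloor1/\delta\rfloor-1$. Then $m\ge2$ and $m\delta\le\lambda-1$. The first summand of $R$ is at most
$$(1+\delta/\lambda)^m\le e^{(\lambda-1)/\lambda}\le e^{1/2}<1.65.$$
Since $(\lambda-1)/\delta<m+1$, the second summand is at most $(m+1)(3/5)^m\le1.08$. Thus $R<2.73<25/9\le\lambda^2$. ∎

We can now prove the announced converse of Theorem 3.

**Theorem 7.** *Let $b$ be any Inf-attainable bound. Then $G_b(\lambda)\le\lambda^2(2-\lambda)$ for some $\lambda\in[1,2)$. In particular, $b+2$ satisfies $(*)$.*

*The same conclusion holds if $b$ is only assumed to be met on every indexing of $\mathcal C_{fin}$, by learners that $It^vFInf$–identify this class but need not be computable.*

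*Proof.* Fix $n\ge1$. Let $J=\{0,\dots,n-1\}$ and $D=\{0,\dots,2^n-1\}$. For $j\in J$, let $c_j$ consist of those $x\in D$ whose $j$-th binary digit is $1$, where digits are numbered from $0$. Extend this list to an indexing of $\mathcal C_{fin}$.

By Lemmas 4 and 6, the set
$$K_n=\Bigl\{\lambda\in[1,2]\Bigm|\sum_{j<n}\frac1{[\ell_j]_\lambda}\le\lambda^2(2-\lambda)\Bigr\}$$
is non-empty. The sets $K_n$ are compact and decreasing, and none contains $2$. Any $\lambda$ in their intersection satisfies the first assertion.

Finally, $[\ell+2]_\lambda>\lambda^2[\ell]_\lambda$ for every $\ell$. Hence $G_{b+2}(\lambda)<G_b(\lambda)/\lambda^2\le2-\lambda$. ∎

Theorems 3 and 7 determine the attainable growth rates.

**Corollary 8.** *Let $b$ be recursive and non-decreasing. Then $b+C$ is Inf-attainable for some constant $C$ iff $\liminf_{j\to\infty}b_j/\log j>1$.*

*Proof.* If the lower limit exceeds $1$, then $\sum_j\lambda^{-b_j}<\infty$ for some $\lambda\in(1,2)$. Since $G_{b+C}(\lambda)\le\lambda^{-C}\sum_j\lambda^{-b_j}$, Theorem 3 applies for large $C$.

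Conversely, Theorem 7 and the monotonicity of $G_{b+C}$ give a $\lambda\in(1,2)$ with $G_{b+C}(\lambda)<\infty$. As $b$ is non-decreasing,
$$j+1\le G_{b+C}(\lambda)\,[b_j+C+1]_\lambda=O(\lambda^{b_j}).$$
So the lower limit is at least $1/\log\lambda>1$. ∎

They also determine the additive cost of approaching the coefficient $1$.

**Corollary 9.** *For rational $\varepsilon\in(0,1]$, the least $C\in\mathbb N$ for which*
$$b_j=\lceil(1+\varepsilon)\log(j+1)\rceil+C$$
*is Inf-attainable equals $2\log(1/\varepsilon)+O(1)$.*

*Proof.* For the upper bound, choose $\lambda$ with $\log\lambda=(1+\varepsilon/2)/(1+\varepsilon)$. Then $2-\lambda\ge\varepsilon/4$ and
$$G_b(\lambda)\le\lambda^{-C}\sum_j(j+1)^{-1-\varepsilon/2}\le3\lambda^{-C}/\varepsilon.$$
Thus, $(*)$ holds as soon as $C>(1+\varepsilon/2)\log(12/\varepsilon^2)$. This threshold is $2\log(1/\varepsilon)+O(1)$.

For the lower bound, take $\lambda$ from Theorem 7. The series $G_b$ diverges at $2^{1/(1+\varepsilon)}$, by comparison with the harmonic series. Hence $\lambda>2^{1/(1+\varepsilon)}$, and so $2-\lambda\le2\varepsilon$. It follows that
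$$2^{-C-2}/\varepsilon\le G_b(2)\le G_b(\lambda)\le8\varepsilon.$$
Therefore, $C\ge2\log(1/\varepsilon)-5$. ∎

In Theorem 7, the indexing that defeats a bound depends on that bound. Our last result uses one indexing for all learners, and it gives the exact leading coefficient.

Let $(F_i)_{i\in\mathbb N}$ be the canonical enumeration of the finite sets. Put $d_0=\emptyset$ and $d_{2^i}=F_i$. For $0<t<2^i$, put
$$d_{2^i+t}=\{x<2^{2^i}\mid\text{the $t$-th binary digit of $x$ is }1\}.$$
Then $(d_j)_{j\in\mathbb N}$ is an indexing of $\mathcal C_{fin}$.

For $m\ge1$, let $\phi_m\in(1,2)$ be the unique solution of $\sum_{t=1}^{m+1}\lambda^{-t}=1$. These numbers increase with $m$, and $\phi_1$ is the golden ratio.

**Theorem 10.** *Let $m\ge1$.*

(a) *For every $\alpha>1/\log\phi_m$, there is a $C$ such that the bound given by $b_0=m$ and $b_j=\lceil\alpha\log j\rceil+C$ for $j\ge1$ is Inf-attainable.*

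(b) *Let $M$ $It^vFInf$–identify $\mathcal C_{fin}$ and always make at most $m$ mind changes on $d_0$. Then, for every $i\ge1$, there is a $j$ with $2^i<j<2^{i+1}$ such that $M$ makes at least*
$$\frac{\log j}{\log\phi_m}-7$$
*mind changes on some fat informant for $d_j$, from some initial hypothesis.*

*In particular, no learner that $It^vFInf$–identifies $\mathcal C_{fin}$ meets a bound of the form $(1+o(1))\log j$ on $(d_j)_{j\in\mathbb N}$.*

*Proof.* Write $\phi=\phi_m$.

For (a), we may assume that $\alpha$ is rational. Choose $\lambda\in(1,\phi)$ with $\alpha\log\lambda>1$. Since $\lambda<\phi$,
$$[m+1]_\lambda>\lambda^{m+1}=1+(\lambda-1)[m+1]_\lambda.$$
Thus $1/[m+1]_\lambda<2-\lambda$. The remaining terms of $G_b(\lambda)$ sum to at most $\lambda^{-C}\sum_{j\ge1}j^{-\alpha\log\lambda}$. Hence Theorem 3 applies for all sufficiently large $C\ge m$.

For (b), put $I=\{j\mid2^i<j<2^{i+1}\}$ and $J=I\cup\{0\}$. Let $L$ be the supremum of the numbers of mind changes that $M$ makes on the concepts $d_j$ with $j\in I$. We may assume that $L$ is finite.

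For every $S\subseteq J$, one of $S$ and $J\setminus S$ omits $0$, and that set equals $\{j\in J\mid x\in d_j\}$ for some $x<2^{2^i}$. So Lemma 4 provides a safe set $P$ for the bounds $b_0=m$ and $b_j=L$, $j\in I$.

For $0\le u\le m+1$, put $v(u)=\sum_{t=1}^{m+1-u}\phi^{-t}$. Then $v(0)=1$ and $v(m+1)=0$. For $u\le m$,
$$v(u)>1/2\qquad\text{and}\qquad\phi\,v(u)=v(u+1)+v(0).$$

**Claim.** *For $a\in P$ and $0\le t\le L+1$, at most $2[t]_\phi\,v(a_0)$ indices $j\in I$ satisfy $a_j>L-t$.*

The case $t=0$ is immediate. Assume the claim for some $t\le L$. Put $\gamma=2[t]_\phi$ and $Z=\{j\in I\mid a_j\ge L-t\}$. For every $S\subseteq J$ with $0\in S$, the induction hypothesis gives
$$a^S\in P\ \Longrightarrow\ |Z\cap S|\le\gamma v(a_0+1),$$
$$a^{J\setminus S}\in P\ \Longrightarrow\ |Z\setminus S|\le\gamma v(0).$$

Suppose that $|Z|>\gamma v(a_0+1)+\gamma v(0)+1$. Then (i) fails for $a$. Condition (ii) fails as well, for any $S$ with $0\in S$ and $|Z\cap S|=\lfloor\gamma v(a_0+1)\rfloor+1$. This contradicts the safety of $P$. Hence
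$$|Z|\le\gamma\phi\,v(a_0)+1\le(\gamma\phi+2)v(a_0)=2[t+1]_\phi\,v(a_0),$$
and the claim follows.

Apply the claim to the zero vector and $t=L+1$. Since $\phi>3/2$, we obtain $|I|\le2[L+1]_\phi\le6\phi^L$. Every $j\in I$ therefore satisfies
$$j\le3|I|\le18\phi^L\le\phi^{L+7}.$$
Choosing a $j\in I$ for which $L$ is attained proves (b). ∎

## 5 Conclusions

On fat informants, variable initial hypotheses leave the learnable classes unchanged, but they rule out the classical mind change bound. The table summarizes the comparison for recursive non-decreasing bounds $b$. Its last column follows from Corollaries 2 and 8.

| Data | Sufficient with a fixed initial hypothesis | With variable initial hypotheses, some $b+C$ is attainable iff |
|---|---|---|
| Fat texts, inclusion-free classes | $j$ | $\sum_j1/(b_j+1)<\infty$ |
| Fat informants | $\log j+O(\log\log j)$ | $\liminf_j b_j/\log j>1$ |

The results for informants remain valid if one counts misclassified examples instead of mind changes. In the case-based reasoning scenario of [11], these are the occasions on which the user has to correct the system. The learner of Theorem 3 changes its mind exactly on such examples. For the lower bounds, call a sequence active in Lemma 4 if each of its examples is misclassified when it arrives. Every element has a label that the current hypothesis misclassifies, so condition (ii) always holds. The remaining proofs are unchanged.

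Two questions are left open. We do not know whether the additive constant $2$ in Theorem 7 can be lowered. Moreover, our characterizations concern bounds that hold for all indexings, and they do not determine the best bounds for a particular class such as Angluin's [3] pattern languages or the Boolean classes of Valiant [15].

## References

[1] Adamskiy, D., Koolen, W.M., Chernov, A., and Vovk, V., A closer look at adaptive regret, *Journal of Machine Learning Research* **17**, 1–21, 2016.

[2] Barzdin, J.M., and Freivalds, R.V., On the prediction of general recursive functions, *Soviet Mathematics Doklady* **13**, 1224–1228, 1972.

[3] Angluin, D., Finding patterns common to a set of strings, *Journal of Computer and System Sciences* **21**, 46–62, 1980.

[4] Doerr, B., European tenure games, *Theoretical Computer Science* **313**, 339–351, 2004.

[5] Gebauer, H., Szabó, T., and Tardos, G., The Local Lemma is asymptotically tight for SAT, *Journal of the ACM* **63**, Article 43, 2016; arXiv:1006.0744.

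[6] Gold, E.M., Language identification in the limit, *Information and Control* **10**, 447–474, 1967.

[7] Golod, E.S., and Shafarevich, I.R., On the class field tower, *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **28**, 261–272, 1964 (in Russian).

[8] Herbster, M., and Warmuth, M.K., Tracking the best expert, *Machine Learning* **32**, 151–178, 1998.

[9] Holte, R., Mok, A., Rosier, L., Tulchinsky, I., and Varvel, D., The pinwheel: A real-time scheduling problem, *in* "Proceedings 22nd Hawaii International Conference on System Sciences," pp. 693–702, 1989.

[10] Horn, R.A., and Johnson, C.R., "Matrix Analysis," 2nd Edition, Cambridge University Press, 2013.

[11] Lange, S., and Grieser, G., Variants of iterative learning, *Theoretical Computer Science* **292**, 359–376, 2003.

[12] Littlestone, N., and Warmuth, M.K., The weighted majority algorithm, *Information and Computation* **108**, 212–261, 1994.

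[13] Miller, J.S., Two notes on subshifts, *Proceedings of the American Mathematical Society* **140**, 1617–1622, 2012.

[14] Spencer, J., Randomization, derandomization and antirandomization: Three games, *Theoretical Computer Science* **131**, 415–429, 1994.

[15] Valiant, L.G., A theory of the learnable, *Communications of the ACM* **27**, 1134–1142, 1984.

[16] Wiehagen, R., Limes-Erkennung rekursiver Funktionen durch spezielle Strategien, *Journal of Information Processing and Cybernetics (EIK)* **12**, 93–99, 1976.
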